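# The Exact Tail Condition for Inference after Specification Search in Nested Series Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search over the number of series terms can be corrected for by simulating the largest $t$-statistic. Kang (2021) justifies this correction when the errors have $q\ge4$ moments and the largest model has fewer than about $n^{1-2/q}$ terms. This paper shows that the trade-off between moments and dimension disappears for nested models, and finds the condition that replaces it. For any nested basis whose leverage decays at some polynomial rate, the correction is asymptotically exact if $t^2\log^2t\,P(|\varepsilon|>t)\to0$. For every finite-variance error law that violates this condition, there is a nested basis for which the simulated distribution is inconsistent. With any moment above the second, the growth condition used for a single $t$-statistic suffices for the whole search. Without nesting, the exponent $1-2/q$ cannot be improved.

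*Keywords:* Series regression, Specification search, Heavy tails, Self-normalization, Rademacher–Menshov inequality.

*JEL classification:* C12, C14.

## 1 Introduction

Let $\{y_i,x_i\}_{i=1}^n$ be a random sample from the model
$$y_i=g_0(x_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid x_i)=0,\tag{1.1}$$
and let $g_0(x)$ be estimated at a point $x$ by least squares on $K$ basis functions. In applications, $K$ is often picked after inspecting the results for a set $\mathcal K_n$ of $p$ candidates. Kang (2021) accounts for this by using a simulated quantile of the largest absolute $t$-statistic as the critical value. His Theorem 3.1 shows that the resulting intervals cover $g_0(x)$ simultaneously over $\mathcal K_n$.

That theorem ties the size of the models to the tails of the errors. Let $\zeta^2$ be the largest squared length of the orthonormalized regressor vector. For splines, wavelets and Fourier series it has the order of the largest $K$. The theorem requires $q\ge4$ moments and, up to logarithms, $\zeta^2=o(n^{1-2/q})$. To come within logarithms of $n$, it requires exponential tails. It also assumes rates of convergence for the estimated variances and correlations.

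We keep the estimator, the standard errors and the critical value, and use the fact that the candidate models are nested. There are three results.

1. If $\zeta^2\le n^{1-c}$ for some $c>0$, the conclusions of Kang's theorem hold as soon as
$$t^2\log^2t\;P(|\varepsilon_i|>t\mid x_i)\to0\quad\text{uniformly as }t\to\infty.\tag{1.2}$$
No moment above the second is needed. For errors independent of the regressors, (1.2) is also necessary for the distributional approximation to hold for all nested bases.
2. With a moment of any order $q>2$, it suffices that $\zeta^2\log n/n\to0$.
3. For models that are not nested, coverage can fail when $\zeta^2$ exceeds $n^{1-2/q}$ by a logarithmic factor.

In the first two results, consistency of the variance estimator is not assumed, and the undersmoothing condition involves $\log\log n$ in place of $\log p$.

The theory for a single $K$ is developed by Belloni, Chernozhukov, Chetverikov, and Kato (2015) and Chen and Christensen (2015). Several papers obtain uniformity over tuning parameters. Armstrong and Kolesár (2018) treat kernel estimators, and Chen, Christensen, and Kankanala (2025) treat dyadic spline and wavelet spaces. Spokoiny and Willrich (2019) study ordered linear models with Gaussian errors, and Bachoc, Preinerstorfer, and Steinberger (2020) study heteroskedastic models of fixed dimension.

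Gaussian approximation for general maxima has advanced considerably since Kang's paper. Chernozhukov, Chetverikov, Kato, and Koike (2026) obtain the sharp error when the largest coordinate of an observation has a moment of order $q>2$. With Kang's bound on that coordinate, their result again requires $\zeta^2=o(n^{1-2/q})$. For nested models the bound can be improved by the inequality of Rademacher (1922) and Menshov (1923). This route handles the linearized statistic, but loses a power of $\log p$ that diverges as $q\downarrow2$. Maxima of self-normalized sums are studied by Chang, Takatsu, Urban, and Kuchibhotla (2025), Su and Zhao (2026), and Wu, Guo, and Zhou (2026). These papers require either a moment above the second or that no observation be comparable to a whole standard error. We require neither. To our knowledge, neither the sufficiency nor the necessity of (1.2) was known.

Several ideas in the proofs come from earlier work. The factor $\log^2$ is that of Rademacher and Menshov, and our nested counterexamples adapt Menshov's construction. Truncating at an envelope inside a chaining argument is due to Ossiander (1987) and Andersen, Giné, Ossiander, and Zinn (1988). Deleting large observations from a self-normalized sum is a device from the moderate deviation literature (Jing, Shao, and Wang, 2003), used for maxima by Wu et al. (2026). Counterexamples driven by one large observation appear in Su and Zhao (2026). The new steps are a maximal inequality for nested projections at the critical tail (Lemmas 2 and 3), and a proof that the models affected by outliers do not matter for either the statistic or its simulated counterpart.

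Section 2 describes the procedure. Section 3 states the main theorem, and Section 4 shows that its conditions are sharp. Section 5 treats fixed designs and other functionals, and Section 6 concludes. All proofs are in Appendix A.

### 1.1 Notation

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $\|\cdot\|$ for the Euclidean or spectral norm, and $a\circ b$ for the entrywise product. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. The vectors $\xi,\xi'\sim N(0,I_n)$ are independent of each other and of the data, and $E^*$ is expectation given the data. We put $\|Y\|_{q,\infty}=\sup_{y>0}yP(\|Y\|>y)^{1/q}$ and $0/0=0$. The positive constants $c,C$ do not depend on $n$ and may change from line to line. The symbols $\lesssim$ and $\lesssim_P$ stand for $O(\cdot)$ and $O_p(\cdot)$.

## 2 Setup

**Assumption 2.1** (Nested models). The set $\mathcal K_n$ consists of $p$ positive integers, with minimum $\underline K$ and maximum $\overline K$. Model $K$ uses $P(K,\cdot)=(p_1,\dots,p_K)'$, where the functions $p_j$ on $\mathcal X$ may depend on $n$ but not on $K$.

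Kang (2021) writes the estimator in this form, although his proof does not use nesting. Only the spans of the models matter. The assumption therefore covers polynomials, Fourier series, wavelets, splines with successively added knots, and any list of regressors entered in a fixed order, as in his labor supply application. It does not cover splines whose knots all move with $K$. We do not require $\underline K\to\infty$.

Fix $x\in\mathcal X$. Let $P_{Ki}=P(K,x_i)$, let $P^K$ be the matrix with rows $P_{Ki}'$, and let $H_K$ be the projection onto its columns. With $Y=(y_1,\dots,y_n)'$, define
$$w_K=P^K(P^{K\prime}P^K)^{-1}P(K,x),\qquad \widehat g_n(K,x)=\langle w_K,Y\rangle,\qquad \widehat\varepsilon_K=(I-H_K)Y.$$
The heteroskedasticity-robust standard error is $\|w_K\circ\widehat\varepsilon_K\|$. The $t$-statistic and its simulated counterpart are
$$\widehat T_K=\frac{\widehat g_n(K,x)-g_0(x)}{\|w_K\circ\widehat\varepsilon_K\|},\qquad \widehat Z_K=\frac{\langle w_K\circ\widehat\varepsilon_K,\xi\rangle}{\|w_K\circ\widehat\varepsilon_K\|}.$$

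Given the data, $(\widehat Z_K)$ is normal with Kang's correlation matrix $\widehat\Sigma_n$. Let $\widehat F_n$ be the conditional distribution function of $\max_K|\widehat Z_K|$, and let $\widehat c_{1-\alpha}$ be its $1-\alpha$ quantile. This is his critical value; we read the absolute value in his display (3.3) as applying to the sum. The intervals are
$$CI_K=\big[\widehat g_n(K,x)\pm\widehat c_{1-\alpha}\|w_K\circ\widehat\varepsilon_K\|\big].$$

Let $Q_K=E(P_{Ki}P_{Ki}')$. Denote by $V_n(K,x)$ and $\Sigma_n$ the variances and the correlation matrix of the variables $P(K,x)'Q_K^{-1}P_{Ki}\varepsilon_i$, $K\in\mathcal K_n$. Let $F_n$ be the distribution function of the largest absolute coordinate of a $N(0,\Sigma_n)$ vector.

## 3 Pointwise Inference

Let $r_n(K,\cdot)=g_0-P(K,\cdot)'Q_K^{-1}E(P_{Ki}y_i)$ be the approximation error, and put
$$b_K=\sup_{\mathcal X}|r_n(K,\cdot)|,\qquad \zeta_K=\sup_{\mathcal X}\|Q_K^{-1/2}P(K,\cdot)\|,\qquad \zeta=\max_K\zeta_K,$$
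$$\nu_n(K)=\frac{\sqrt n\,r_n(K,x)}{V_n(K,x)^{1/2}},\qquad \ell_n=\log\{e(p\wedge\log n)\}.$$
We measure the tails by
$$\eta(t)=\sup_{s\ge t}\ \sup_{x'\in\mathcal X}s^2P(|\varepsilon_i|>s\mid x_i=x').$$

**Assumption 3.1** (Model).

(i) The data are i.i.d. and satisfy (1.1), with $E(\varepsilon_i^2\mid x_i)\ge\underline\sigma^2>0$. The matrix $Q_{\overline K}$ is nonsingular, and $V_n(\underline K,x)\gtrsim n^{-C}$ for some $C$.

(ii) $\max_Kb_K\big\{1+\sqrt{K\zeta_K^2\log(eK)/n}\big\}\sqrt{\ell_n\log(ep)}\to0$.

**Assumption 3.2** (Tails and growth). One of the following holds.

(a) $\sup_{x'}E(|\varepsilon_i|^q\mid x_i=x')<\infty$ for some $q>2$, and $\zeta^2\log n/n\to0$.

(b) $\int_1^\infty\eta(t)t^{-1}\log t\,dt<\infty$, and $\zeta^2\ell_n^2\log^2(ep)\log n/n\to0$.

(c) $\eta(t)\log^2t\to0$, and $\zeta^2\lesssim n^{1-c}$ for some $c>0$.

The lower bound on $V_n$ is automatic if the smallest model contains a constant. Assumption 3.1(ii) is weaker than Kang's Assumption 3.2(i). The tail condition in (c) is (1.2). For errors independent of the regressors, the tail conditions in both (b) and (c) follow from $E[\varepsilon_i^2\log^2(e+|\varepsilon_i|)]<\infty$.

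**Theorem 3.1.** *Under Assumptions 2.1, 3.1 and 3.2,*
$$\sup_u|\widehat F_n(u)-F_n(u)|=o_p(1).\tag{3.1}$$
*If also $\max_K|\nu_n(K)|=o(\ell_n^{-1/2})$, then*
$$\sup_u\Big|P\big(\max_K|\widehat T_K|\le u\big)-\widehat F_n(u)\Big|=o_p(1),\tag{3.2}$$
$$P\big(g_0(x)\in CI_K\text{ for all }K\in\mathcal K_n\big)\to1-\alpha.\tag{3.3}$$
*If instead $\widehat K\in\mathcal K_n$ is any data-dependent choice with $\nu_n(\widehat K)=o_p(\ell_n^{-1/2})$, then*
$$\liminf_{n\to\infty}P\big(g_0(x)\in CI_{\widehat K}\big)\ge1-\alpha.\tag{3.4}$$

For $p\ge2$ nested models containing a constant, the hypotheses of Kang's Theorem 3.1 imply those of case (a). Apart from the upper limit $\overline K$, case (a) places no restriction on the number of models. When $\log\zeta\lesssim\log\overline K$, its growth condition is equivalent to $\zeta^2\log\overline K/n\to0$, which Belloni et al. (2015) use for the largest model alone.

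**Remark 3.1** (Range of the search). Suppose $\zeta_K^2\lesssim K$ and $b_K\lesssim K^{-s/d_x}$ with $s>d_x/2$, as for wavelets and a function of smoothness $s$ in $d_x$ variables. With four moments, Kang's theorem requires $\overline K=o(\sqrt n)$. With $2+\delta$ moments, Theorem 3.1 lets the search run from an undersmoothing rate up to any $\overline K=o(n/\log n)$.

**Remark 3.2** (Standard errors). The proof does not show that the standard errors are consistent uniformly in $K$, and it does not need to. In some models one observation may dominate the standard error. Because it then dominates the numerator too, such models are only boundedly more likely than others to produce the maximum. They also occupy a vanishing fraction of the search range.

## 4 Necessity of the Conditions

In this section $x_i$ is uniform on $[0,1]$, $g_0=0$ and $x=0$, so there is no bias. The errors are i.i.d. and independent of the regressors, with mean zero and variance one. All bases below are orthonormal and satisfy $\zeta^2\le3\overline K$ and Assumption 3.1.

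**Theorem 4.1.** *Fix $\alpha\in(0,1)$ and $\gamma\in(0,1/4)$.*

*(i) Suppose $\limsup_{t\to\infty}t^2\log^2t\,P(|\varepsilon_i|>t)>0$. There are nested models with $\overline K\le n^\gamma+1$ such that no nonrandom sequence $G_n$ satisfies $\sup_u|\widehat F_n(u)-G_n(u)|=o_p(1)$. In particular, (3.1) and (3.2) both fail.*

*(ii) Let $\psi\ge0$ satisfy $\psi(t)=o(\log^2t)$. There are a symmetric error law with $E[\varepsilon_i^2\psi(|\varepsilon_i|)]<\infty$ and nested models with $\overline K\le n^\gamma+1$ such that*
$$\liminf_{n\to\infty}P\big(g_0(x)\in CI_K\text{ for all }K\in\mathcal K_n\big)<1-\alpha.\tag{4.1}$$

*(iii) For every $q>2$, there are a symmetric error law with $E|\varepsilon_i|^q<\infty$ and non-nested models with $\overline K\lesssim n^{1-2/q}\log^4n$ such that (4.1) holds.*

Part (i) and Theorem 3.1 together give an exact characterization. For errors independent of the regressors, **the approximation (3.2) holds for all undersmoothed nested designs satisfying Assumption 3.1 and $\zeta^2\lesssim n^{1-c}$ if and only if (1.2) holds.** The threshold does not depend on $c\in(0,1)$.

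Part (ii) shows that $\varepsilon^2\log^2|\varepsilon|$ is the weakest moment that guarantees coverage, even conservative coverage. Taking $\widehat K$ to maximize $|\widehat T_K|$ shows that (3.4) fails in that example as well. Part (iii) shows that Kang's exponent is right in the generality of his proof, so Assumption 2.1 cannot be dropped.

These statements concern validity over all bases. A particular basis may need less than (1.2).

## 5 Extension: Fixed Designs and Other Functionals

We derive Theorem 3.1 from a result that involves no population design matrix. Let $Y=g+\varepsilon$ with $g\in\mathbb R^n$, and let $P^K$ consist of the first $K$ columns of a nonrandom matrix of rank $\overline K$. In the definition of $w_K$, the vector $P(K,x)$ may be replaced by the first $K$ entries of any given vector, and $g_0(x)$ by any target $\theta_0$. Assume $w_{\underline K}\ne0$, and put
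$$a_K=\frac{w_K}{\|w_K\|},\quad s_K=\log\|w_K\|^2,\quad B_K=\frac{\langle w_K,g\rangle-\theta_0}{\|w_K\|},\quad h=\max_i(H_{\overline K})_{ii}.$$

Nesting gives $H_Kw_{K'}=w_K$ for $K\le K'$. Hence $s_K$ is nondecreasing, and
$$\langle a_K,a_{K'}\rangle=e^{-|s_K-s_{K'}|/2},\qquad \|a_K-a_{K'}\|^2\le|s_K-s_{K'}|,\qquad a_{Ki}^2\le h.\tag{5.1}$$
We measure the extent of the search by the number $L$ of intervals $[j,j+1)$, $j\in\mathbb Z$, that contain some $s_K$. Let $\ell=\log(eL)$, and now let $\eta(t)=\sup_{n,i}\sup_{s\ge t}s^2P(|\varepsilon_i|>s)$.

**Assumption 5.1** (Fixed design).

(i) The errors are independent and centered, with variances $\sigma_i^2\ge\underline\sigma^2>0$.

(ii) $\delta_n=\max_K\|a_K\circ(I-H_K)g\|$ satisfies $\delta_n\sqrt{\ell\log(ep)}\to0$.

(iii) One of the following holds:

- (a) $\sup_{n,i}E|\varepsilon_i|^q<\infty$ for some $q>2$, and $hL^{2/q}\ell^2\to0$;
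- (b) $\int_1^\infty\eta(t)t^{-1}\log t\,dt<\infty$, and $hL\ell^2\log^2(ep)\to0$;
- (c) $\eta(t)\log^2t\to0$, and $hL\lesssim n^{-c}$ for some $c>0$.

Let $\sigma=(\sigma_1,\dots,\sigma_n)'$, $\omega_K=\|a_K\circ\sigma\|$ and $Z_K=\langle a_K\circ\sigma,\xi'\rangle/\omega_K$. Let $F_n^X$ be the distribution function of $\max_K|Z_K|$.

**Theorem 5.1.** *Under Assumption 5.1, all statements of Theorem 3.1 hold with $F_n$, $\nu_n(K)$, $\ell_n$ and $g_0(x)$ replaced by $F_n^X$, $B_K$, $\ell$ and $\theta_0$.*

**Remark 5.1.** The theorem covers derivatives and also regular functionals, such as integrals and average derivatives, which Kang's Remark 3.2 leaves open. If the variances of the estimates stay within a bounded ratio, then $L$ is bounded and case (a) requires only $h\to0$. By Huber (1973), this condition is already necessary for all linear functionals of a single least squares fit to be asymptotically normal under i.i.d. non-normal errors.

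## 6 Conclusion

For nested series regressions, the simulated critical value of Kang (2021) remains valid for nearly $n$ terms and for errors with barely more than two moments. When leverage decays polynomially, the boundary is exactly (1.2). Our results do not address bands that are also uniform in $x$, or designs whose leverage does not vanish. We also do not claim that the integral condition in case (b) is necessary.

## Appendix A: Proofs

### A.1 Preliminaries and Useful Lemmas

We use symmetrization, the contraction principle, and the inequalities of Hoeffding, Dudley and Marcinkiewicz–Zygmund in their standard forms. We also use the following results.

**(F1)** Let $S$ be the norm of a sum of independent symmetric vectors $X_i$ in a normed space. Then $P(S>3y)\le P(\max_i\|X_i\|>y)+4P(S>y)^2$. If $\|X_i\|\le b$, then $(ES^4)^{1/4}\le C(ES+b)$. (Ledoux and Talagrand, 1991, Proposition 6.7 and Theorem 6.20.)

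**(F2)** Let $Y_j$ be finitely many jointly normal $N(0,1)$ variables, and let $y\ge0$. Then $P(\max_jY_j>E\max_jY_j+y)\le\bar\Phi(y)$ (Borell, 1975; Kwapień, 1994). Moreover,
$$\sup_uP\big(\big|\max_j|Y_j|-u\big|\le y\big)\le4y\big(1+E\max_j|Y_j|\big)$$
(Chernozhukov et al., 2014, Corollary 2.1).

**(F3)** Let $X_1,\dots,X_m$ be independent centered vectors in $\mathbb R^d$, with $m\ge4$ and $d\ge3$, and let $B\ge1$. Suppose that for all $i,j$,
$$m^{-1}\sum_iEX_{ij}^2\ge c,\qquad m^{-1}\sum_iE|X_{ij}|^{2+k}\le B^k\ \ (k=1,2),\qquad Ee^{|X_{ij}|/B}\le2.$$
Then the probabilities that $m^{-1/2}\sum_iX_i$ and the normal vector with the same covariance assign to a rectangle differ by at most $C\{B^2\log^7(dm)/m\}^{1/6}$. (Chernozhukov et al., 2017, Proposition 2.1.)

**(F4)** Suppose the covariances of two centered normal vectors in $\mathbb R^d$ differ entrywise by at most $\Delta$, and one vector has all variances at least $c$. Then their rectangle probabilities differ by at most $C\sqrt\Delta\log(2d)$. (Chernozhukov et al., 2022, Proposition 2.1.)

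**(F5)** For independent centered Euclidean vectors with $\|X_i\|\le b$ and $\sum_iE\|X_i\|^2\le v$,
$$P\Big(\Big\|\sum_iX_i\Big\|>y\Big)\le2\exp\{-y^2/(2v+2by)\}$$
(Pinelis and Sakhanenko, 1986). For i.i.d. $X_i\in\mathbb R^K$ with $EX_iX_i'=I$ and $\|X_i\|\le b$, and for $y\le1$,
$$P\Big(\Big\|n^{-1}\sum_iX_iX_i'-I\Big\|>y\Big)\le2Ke^{-cny^2/b^2}$$
(Tropp, 2012).

Consider vectors $f(j)=(f_1(j),\dots,f_n(j))$, $j\le m$, whose entries lie in a Euclidean space, with $\|f(j)\|^2=\sum_i\|f_i(j)\|^2$. They form a *chain of size $r$* if there are times $t_j\in[0,1]$ with
$$\|f(j)\|\le r,\qquad\|f(j)-f(k)\|^2\le r^2|t_j-t_k|.$$
The *envelope* of the chain is $D_i=\max_j\|f_i(j)\|$.

Let $\mathcal F\subset\mathbb R^n$ be a union of $M$ chains of size $r$. Its $\epsilon$-covering number is at most $M(1+r^2/\epsilon^2)$. So if $d$ has independent centered entries that are sub-Gaussian with parameter $b$, Dudley's inequality gives
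$$E\max_{f\in\mathcal F}|\langle f,d\rangle|\le Cbr\sqrt{\log(eM)}.\tag{A.1}$$

The first lemma is a version of the Rademacher–Menshov argument.

**Lemma 1.** *Let $f$ be a chain of size one with $m$ elements.*

*(i) For every nonempty set $I$ of coordinates, $\sum_{i\in I}D_i^2\le C\log^2(2|I|)$.*

*(ii) Let $b\mapsto Y_b$ be a linear map into the random vectors of a normed space, with $\|Y_b\|_{q,\infty}\le\|b\|$. Then $\big\|\max_j\|Y_{f(j)}\|\big\|_{q,\infty}$ is at most $C_q$ if $q>2$, and at most $C\log(em)$ if $q=2$.*

*Proof.* For $k\ge0$, partition $[0,1]$ into $2^k$ dyadic intervals and choose one index in each occupied interval. Let $\pi_kj$ be the index chosen in the interval containing $t_j$. Then
$$f(j)=f(\pi_0j)+\sum_{k\ge1}\{f(\pi_kj)-f(\pi_{k-1}j)\}.$$
At level $k$ there are at most $2^k$ distinct increments, each of squared norm at most $2^{1-k}$.

Let $D_{ik}$ be the largest norm of the $i$th entry of these increments. Then $\sum_{i\in I}D_{ik}^2\le2\min(1,|I|2^{-k})$. Summing the square roots over $k$ proves (i).

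For (ii), a union bound shows that the maximum at level $k$ has weak $L^q$ norm at most $2^{k/q+(1-k)/2}$. Since weak $L^q$ is normable, these bounds may be added, and their sum is finite if $q>2$. If $q=2$, order the times and replace $t_j$ by $(t_j+j/m)/2$. The size becomes $\sqrt2$, and only $C\log(em)$ levels contribute. ∎

For a random vector $e\in\mathbb R^n$ and $y>0$, define
$$\mathcal E_e(y)=\sup\sum_iE\big[D_i|e_i|1\{D_i|e_i|>y\}\big],$$
where the supremum is over envelopes of chains of size one. The next lemma shows that large single terms are the only obstacle to a maximal inequality without logarithms.

**Lemma 2.** *Let $e_i$ be independent and symmetric with $Ee_i^2\le v^2$. For a chain of size one, let $S=\max_j\|\sum_if_i(j)e_i\|$. Then, for all $y>0$,*
$$ES\le C\{v+y+\mathcal E_e(y)\},\qquad P(S>3y)\le\mathcal E_e(y)/y+4(ES/y)^2.$$

*Proof.* Let $A$ be the supremum of $ES$ over chains of size one. It is finite because $S\le\|e\|$.

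Fix a chain and put $e_i^0=e_i1\{D_i|e_i|\le y\}$. Cut $[0,1]$ into $M$ equal intervals. For an occupied interval $I$, let $j_I$ be an index with the smallest time in $I$, and put
$$S_I=\max_{t_j\in I}\Big\|\sum_i\{f_i(j)-f_i(j_I)\}e_i^0\Big\|.$$
The differences $f(j)-f(j_I)$ form a chain of size $M^{-1/2}$, so contraction gives $ES_I\le AM^{-1/2}$. The summands are bounded by $2y$ in the maximum norm over $j$. By (F1),
$$E\max_IS_I\le\Big(\sum_IES_I^4\Big)^{1/4}\le C_1M^{1/4}(AM^{-1/2}+2y)$$
for an absolute constant $C_1$. Adding the discarded terms and the values at the indices $j_I$, we obtain
$$ES\le\mathcal E_e(y)+Mv+C_1M^{-1/4}A+2C_1M^{1/4}y.$$
Choose $M$ with $C_1M^{-1/4}\le1/2$ and take the supremum over chains. This proves the first claim. The second follows from (F1) and Markov's inequality. ∎

The next two lemmas are under Assumption 5.1. The integral in case (b) is also finite in case (a). In all three cases $\eta$ is bounded, $\eta(t)\log^2t\to0$, the $\sigma_i$ are bounded, $h\to0$, and $L\le h^{-C}$ for large $n$. In particular, $\ell\lesssim\log(1/h)$. Put
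$$\tau=h^{-1/32},\qquad e_i=\varepsilon_i1\{|\varepsilon_i|>\tau\},\qquad z=\varepsilon-e,\qquad v^2=\max_iEe_i^2.$$
Integrating the tail gives
$$v^2\le\eta(\tau)+2\int_\tau^\infty\eta(t)\frac{dt}t=o(1/\log\tau)=o(1/\ell).\tag{A.2}$$
We set $q=2$ in cases (b) and (c).

**Lemma 3.** *The following hold uniformly over chains of size one.*

*(i) $\sup_{y\ge1/2}y\,\mathcal E_e(y)\to0$ and $E\max_j\|\sum_if_i(j)e_i\xi_i\|\to0$.*

*(ii) The weak $L^q$ norm of $\max_{j\le m}\|\sum_if_i(j)\varepsilon_i\|$ is at most $C$ in cases (a) and (b), and at most $C\log(em)$ in case (c).*

*Proof.* Let $\chi_i=1+|\xi_i|$ and $\bar\eta(t)=2E[\chi_1^2\eta(t/\chi_1)]$. Integrating the tail of $\varepsilon_i$ given $\chi_i$ yields
$$E\big[\chi_i|\varepsilon_i|1\{\chi_i|\varepsilon_i|>t\}\big]\le\bar\eta(t)/t.$$
The function $\bar\eta$ is bounded and nonincreasing, and $\bar\eta(t)\le C\eta(\sqrt t)+C/t$. It therefore inherits the integral condition in cases (a) and (b), and $\bar\eta(t)\log^2t\to0$ in all cases.

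Let $\tau_0\ge0$, and let $d$ be any vector with $|d_i|\le\chi_i|\varepsilon_i|1\{|\varepsilon_i|>\tau_0\}$. Then
$$y\,E\big[D_i|d_i|1\{D_i|d_i|>y\}\big]\le D_i^2\,\bar\eta(\tau_0\vee y/D_i).$$
Arrange the $D_i$ in decreasing order. Lemma 1(i) gives $D_i\le Ci^{-1/4}$. It also bounds by $C4^k$ the sum of $D_i^2$ over the block $2^k\le\log_2(2i)<2^{k+1}$. Hence
$$y\,\mathcal E_d(y)\le C\sum_{k\ge0:\ 2^k\le\log_2(2n)}4^k\,\bar\eta\big(\tau_0\vee cy\,2^{2^k/4}\big).\tag{A.3}$$

The right side is nonincreasing in $y$. Fix $y$. In cases (a) and (b), the infinite series with $\tau_0=0$ converges, by comparison with $\int_0^\infty\bar\eta(e^s)s\,ds$. With $\tau_0=\tau$ it therefore tends to zero by dominated convergence. In case (c), $\tau\gtrsim n^c$, and the right side with $\tau_0=\tau$ is at most $C\bar\eta(\tau)\log^2n\to0$.

Taking $d=e$ proves the first claim in (i). For the second, apply Lemma 2 to $d=e\circ\xi$, and let $n\to\infty$ and then $y\to0$.

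In cases (a) and (c), part (ii) follows from Lemma 1(ii) and the Marcinkiewicz–Zygmund inequality. In case (b), let $S'$ be the maximum in (ii), and let $S$ be the same maximum after multiplying the errors by independent random signs. Lemma 2 and (A.3) with $\tau_0=0$ give $ES\le C$ and $P(S>3y)\le C/y^2$ for $y\ge1$. Symmetrization gives $ES'\le2ES$ and $P(S'>2y+2ES')\le4P(S>y)$, which proves (ii). ∎

Write $F=F_n^X$, which is continuous. Fix $\varrho\in(0,1)$ and choose $u=u_n$ with $F(u)=\varrho$. A *window* is a nonempty set of the form $\{K:j\le u^2s_K<j+1\}$ with $j\in\mathbb Z$. Constants may now depend on $\varrho$.

**Lemma 4.** *(i) $E\max_K|Z_K|\le C\sqrt\ell$.*

*(ii) The number $N$ of windows satisfies $N\bar\Phi(u)\le C$, and $c\sqrt\ell\le u\le C\sqrt\ell$.*

*(iii) Let $G$ be a standard normal vector and $y\ge0$. Let $f_1,\dots,f_m$ satisfy $\|f_j\|\ge\underline\sigma$ and $E\max_j|\langle f_j-f_1,G\rangle|\le w/u$. Then*
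$$P\big(\max_j|\langle f_j,G\rangle|/\|f_j\|>u-y/u\big)\le2\bar\Phi(u)e^{C(w+y)}.$$

*Proof.* By (5.1), the $a_K$ form $L$ chains of size one. So (A.1) gives (i), and hence $u\le C\sqrt\ell$. Also $u\ge c$, because $\varrho\le P(|\xi_1|\le u)$.

For (ii), pick one index from every second window. This gives a set $\mathcal J$ of at least $N/2$ indices whose values $s_K$ are at least $u^{-2}$ apart. Let $r_{KK'}=EZ_KZ_{K'}$. By (5.1),
$$1-r_{KK'}^2=\min_b\|(a_K-ba_{K'})\circ\sigma\|^2/\omega_K^2\ge c(1\wedge|s_K-s_{K'}|).$$
The Gram matrix of $(a_K)_{K\in\mathcal J}$ has row sums, and hence norm, at most $Cu^2$. Therefore
$$\sum_{K'\in\mathcal J}r_{KK'}^2\le C\sum_{K'\in\mathcal J}\langle a_K\circ\sigma\circ\sigma,a_{K'}\rangle^2\le Cu^2.$$

Let $\kappa(r)$ be the covariance of $1\{|Z|>u\}$ and $1\{|Z'|>u\}$ for standard normal variables with correlation $r$. If both events occur, then $|Z+Z'|$ or $|Z-Z'|$ exceeds $2u$. Since $\bar\Phi(t)e^{t^2/2}$ is decreasing,
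$$\kappa(r)\le4\bar\Phi\big(u\sqrt{2/(1+|r|)}\big)\le4\bar\Phi(u)e^{-u^2(1-|r|)/4}.$$

Fix $K\in\mathcal J$. The indices with $|s_K-s_{K'}|\le1$ contribute at most $C\bar\Phi(u)\sum_{k\ge0}e^{-ck}$ to $\sum_{K'}\kappa(r_{KK'})$. The other indices have $|r_{KK'}|\le r_0$ for a constant $r_0\in(0,1)$. By Mehler's formula, $\kappa$ is a power series in $r^2$ with nonnegative coefficients and no constant term. So $\kappa(r)\le(r/r_0)^2\kappa(r_0)$ for $|r|\le r_0$, and these indices contribute at most $Cu^2e^{-cu^2}\bar\Phi(u)$.

The number of $K\in\mathcal J$ with $|Z_K|>u$ thus has mean $2|\mathcal J|\bar\Phi(u)$ and variance at most $C|\mathcal J|\bar\Phi(u)$. Chebyshev's inequality gives $\varrho\le C/\{N\bar\Phi(u)\}$. Since $L\le CN$, it follows that $\ell\le Cu^2$.

For (iii), let $Y_j=\langle f_j,G\rangle/\|f_j\|$. The hypothesis implies $\|f_j-f_1\|\le Cw/u$. Also
$$Y_j-Y_1=\big\{\langle f_j-f_1,G\rangle+Y_1(\|f_1\|-\|f_j\|)\big\}/\|f_j\|,$$
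so $E\max_jY_j\le Cw/u$. By (F2), the probability is at most $2\bar\Phi\{u-(y+Cw)/u\}$; this is trivial if the argument is negative. Finally, $\bar\Phi(u-t)\le\bar\Phi(u)e^{(u+1)t}$ for $t\ge0$, because the normal hazard rate is at most $u+1$ on $(-\infty,u]$. ∎

### A.2 Proofs of the Main Results

#### A.2.1 Proof of Theorem 5.1

Write $A_n\sim F$ if the Kolmogorov distance between the law of $A_n$ and $F$ tends to zero. Write $A_n\sim^*F$ if this holds in probability for the law given the data. By (F2) and Lemma 4(i), both relations survive multiplication by $1+o_p(1/\ell)$ and addition of $o_p(\ell^{-1/2})$. We call such changes negligible. They include all errors of order $O_p(h^c)$.

Let $\widehat T_K^0=\langle a_K,\varepsilon\rangle/\|a_K\circ\widehat\varepsilon_K\|$. Steps 1–4 prove that
$$\max_K|\widehat T_K^0|\sim F,\qquad\max_K|\widehat Z_K|\sim^*F.\tag{A.4}$$

**Step 1: replacing residuals by errors.** Fix $b\in\mathbb R^n$, and let $f_j(K)$ be the entrywise product of $b$ and the $j$th column of $H_K$. For $K\le K'$ the matrix $H_{K'}-H_K$ is a projection, so
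$$\|f(K')-f(K)\|^2=\sum_ib_i^2(H_{K'}-H_K)_{ii}.$$
Thus $f$ is a chain of size $\sqrt h\|b\|$, and $\sum_jf_j(K)\varepsilon_j=b\circ H_K\varepsilon$. Similarly, given $\xi$, the vectors $H_K(b\circ\xi)$ form a chain of size $\|H_{\overline K}(b\circ\xi)\|$. This size has $L^q$ norm at most $C\sqrt h\|b\|$.

Consider the linear map
$$b\mapsto Y_b=\big(b\circ H_K\varepsilon,\ \langle b\circ\xi,H_K\varepsilon\rangle\big)_{K\in\mathcal K_n},$$
with the maximum norm over $K$. By Lemma 3(ii), $\|Y_b\|_{q,\infty}\le C\sqrt h\|b\|$, with an extra factor $\log(ep)$ in case (c). Apply Lemma 1(ii) to each of the $L$ chains formed by the $a_K$, and take a union bound. This shows that
$$\max_K\big\{\|a_K\circ H_K\varepsilon\|+|\langle a_K\circ H_K\varepsilon,\xi\rangle|\big\}$$
is $O_p(\sqrt hL^{1/q})$ in case (a), $O_p(\sqrt{hL}\log(ep))$ in case (b), and $O_p(\sqrt{hL}\log^2(ep))$ in case (c). Each bound is $o_p(1/\ell)$.

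Now $\widehat\varepsilon_K=\varepsilon-H_K\varepsilon+(I-H_K)g$. The last term changes $\|a_K\circ\widehat\varepsilon_K\|$ by at most $\delta_n=o(1/\ell)$. It changes $\langle a_K\circ\widehat\varepsilon_K,\xi\rangle$ by $O_p(\delta_n\sqrt{\log(ep)})=o_p(\ell^{-1/2})$, uniformly in $K$. By (A.6) below, $\min_K\|a_K\circ\varepsilon\|\ge\underline\sigma/2$ with probability tending to one. We may therefore replace $\widehat\varepsilon_K$ by $\varepsilon$ in (A.4).

**Step 2: replacing the bounded errors by normal variables.** Define
$$R_K=\frac{\langle a_K,e-Ee\rangle}{\omega_K},\qquad R_K^*=\frac{\langle a_K\circ e,\xi\rangle}{\omega_K},\qquad W_K=\frac{\|a_K\circ e\|}{\omega_K},$$
$$T_K=\frac{Z_K+R_K}{\sqrt{1+W_K^2}},\qquad T_K^*=\frac{Z_K+R_K^*}{\sqrt{1+W_K^2}}.$$
Here $Z$ is independent of $(e,\xi)$. We show that (A.4) follows from
$$\max_K|T_K|\sim F,\qquad\max_K|T_K^*|\sim^*F.\tag{A.5}$$

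Cut the $s$-axis into intervals of length $h$. Let $\pi K$ be the first index in the interval containing $s_K$. These indices form a grid of at most $h^{-C}$ points. By (A.1), replacing $a_K$ by $a_{\pi K}$ is negligible in any linear form in independent centered variables that are sub-Gaussian with parameter $C\tau$.

By Hoeffding's inequality and $a_{Ki}^2\le h$,
$$\Delta:=\max_{K,K'}\Big|\sum_ia_{\pi K,i}\,a_{\pi K',i}(z_i^2-Ez_i^2)\Big|=O_p\big(\tau^2\sqrt{h\log(1/h)}\big).$$
We also have $\|(a_K-a_{\pi K})\circ z\|\le\tau\sqrt h$, $|\omega_K-\omega_{\pi K}|\le C\sqrt h$ and $|Ez_i^2-\sigma_i^2|\le v^2$. The vectors $z$ and $e$ have disjoint supports. With (A.2), these facts give
$$\|a_K\circ\varepsilon\|^2=\omega_K^2(1+W_K^2)\{1+o_p(1/\ell)\}\quad\text{uniformly in }K.\tag{A.6}$$

*The statistic.* Let $z_i'=\varepsilon_i$ if $|\varepsilon_i|\le\tau$. Otherwise, let $z_i'$ be an independent draw from the law of $\varepsilon_i$ given $|\varepsilon_i|\le\tau$. Then $z'$ is independent of $e$, and $|\operatorname{Var}(z_i')-\sigma_i^2|\le Cv^2$. With $d=z'-z$,
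$$\varepsilon=(z'-Ez')+(e-Ee)-(d-Ed).$$
Since $|d_i|\le\tau$ and $Ed_i^2\le C/\tau^2$, applying (F5) on the grid shows that $\max_K|\langle a_K,d-Ed\rangle|$ is negligible.

We next apply (F3) to the vector $(\langle a_K,z'-Ez'\rangle)$ on the grid. To avoid a factor $\log n$, we first group the observations. Let $m=\lceil h^{-1/4}\rceil$ and assign the observations independently and uniformly to $m$ groups. By Hoeffding's inequality, a given group $I$ has $\sum_{i\in I}a_{Ki}^2>2/m$ with probability at most $\exp\{-2/(m^2h)\}$. So for large $n$, some assignment has $\sum_{i\in I}a_{Ki}^2\le2/m$ for all groups and all grid points.

For this assignment, the variables $\sqrt m\sum_{i\in I}a_{Ki}(z_i'-Ez_i')$ are independent across groups and sub-Gaussian with parameter $C\tau$. Thus (F3) applies with $B=C\tau^3$, after repeating coordinates if necessary. Its error is at most $C\{h^{1/16}\log^7(1/h)\}^{1/6}\to0$.

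Given $e$, the event
$$\max_K\frac{|y_{\pi K}/\omega_K+R_K|}{\sqrt{1+W_K^2}}\le t$$
is a rectangle in the grid coordinates $y$. We may therefore replace $z'-Ez'$ by an independent normal vector with the same variances. By (A.1) and (A.2), changing these variances to $\sigma_i^2$ costs $O_p(v^2\sqrt\ell)$, which is negligible. Returning from $\pi K$ to $K$ yields $T_K$.

*The simulated statistic.* Given the data, $(\langle a_K\circ z,\xi\rangle)_K$ is normal and independent of $R^*$. On the grid, its covariance is within $\Delta$ of that of $\sum_ia_{Ki}(Ez_i^2)^{1/2}\xi_i'$. Apply (F4) conditionally on $R^*$, and then change the variances to $\sigma_i^2$ as above. This yields $T_K^*$ and completes the reduction to (A.5).

**Step 3: the large errors within one window.** Fix $\varrho$ and $u$ as in Lemma 4. All bounds in this step are uniform over windows $J$. If $K_0$ is the first element of $J$, the vectors $u(a_K-a_{K_0})$, $K\in J$, form a chain of size one. Let $D_i$ be its envelope, and define
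$$\beta_i=u|e_i|\max_{K\in J}|a_{Ki}|,\qquad\mathcal O_J=\{i:\beta_i>1\},\qquad e_i^0=e_i1\{\beta_i\le1\}.$$
The set $\mathcal O_J$ contains the outliers for this window.

We have $\beta_i\le u|a_{K_0i}e_i|+D_i|e_i|$. So by (A.2) and Lemma 3(i), uniformly in $y\ge1$,
$$\sum_iE[\beta_i1\{\beta_i>y\}]\le4u^2v^2/y+2\mathcal E_e(y/2)=o(1)/y.$$
Integrating against $y^{-1/2}dy$ gives
$$\sum_iE[\beta_i^{3/2}1\{\beta_i>1\}]=o(1).\tag{A.7}$$

Put $G_J=u\max_{K\in J}|R_K^*|$ and $\Gamma_J=E^*G_J$. Lemma 3(i), the relation $uv\to0$, symmetrization, and the identity $W_K=\sqrt{\pi/2}\,E^*|R_K^*|$ give
$$E\Gamma_J=o(1),\qquad uE\max_{K\in J}|R_K|\le CE\Gamma_J,\qquad u\max_{K\in J}W_K\le2\Gamma_J.\tag{A.8}$$

Next define
$$S_J=u\max_{K\in J}|\langle a_K,e^0-Ee^0\rangle|,\qquad S_J^*=uE^*\max_{K\in J}|\langle a_K\circ e^0,\xi\rangle|,\qquad\Pi_J=\prod_{i\in\mathcal O_J}3\beta_i.$$
We claim that, for every fixed $A$,
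$$E\exp\{A(S_J+S_J^*+|\mathcal O_J|)\}=O(1),\qquad E\Pi_J^{3/2}=O(1).\tag{A.9}$$
The bounds for $|\mathcal O_J|$ and $\Pi_J$ follow from independence, (A.7) and $1+t\le e^t$.

Symmetrization and Jensen's inequality give $ES_J\le CES_J^*\le CE\Gamma_J=o(1)$. Let $S$ be either $S_J$ or $S_J^*$, and let $S(I)$ be the same quantity computed from the observations in $I$ only. It is subadditive over disjoint sets and at most $2$ on singletons. For each $l$,
$$P\big(\max_mS(\{l+1,\dots,m\})>1\big)\le ES.$$
For $S_J$ this is Doob's inequality combined with Jensen's. For $S_J^*$ it follows from monotonicity in $I$ and Markov's inequality.

Now split $1,\dots,n$ into successive blocks, ending a block as soon as its value of $S$ exceeds one. Each completed block has $S\le3$, and the remainder has $S\le1$. So $S>3k$ requires at least $k$ completed blocks, and independence gives $P(S>3k)\le(ES)^k$. Since $ES\to0$, Hölder's inequality proves (A.9).

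We now bound three exceedance probabilities. First, (A.1) and Lemma 4(iii) give
$$P\big(\max_{K\in J}|Z_K|>u-y/u\big)\le C\bar\Phi(u)e^{Cy},\qquad y\ge0.\tag{A.10}$$

Second, by (A.7), $R_K$ differs from $\sum_{i\in\mathcal O_J}a_{Ki}e_i/\omega_K$ by at most $C(1+S_J)/u$. The squares of the terms in this sum add up to at most $W_K^2$. The Cauchy–Schwarz inequality therefore gives
$$T_K^2\le\{|Z_K|+C(1+S_J)/u\}^2+|\mathcal O_J|.$$
Since $\sqrt{(u^2-k)_+}\ge u-k/u$ for $k\ge0$, (A.10) yields
$$P\big(\max_{K\in J}|T_K|>u\mid e\big)\le C\bar\Phi(u)e^{C(S_J+|\mathcal O_J|)}.\tag{A.11}$$

Third, $T_K^*=\langle f_K,(\xi',\xi)\rangle/\|f_K\|$ with $f_K=(a_K\circ\sigma,\,a_K\circ e)$. Given $e$, partition $J$ into at most $\Pi_J$ pieces so that, on each piece, $ua_{Ki}e_i$ varies by at most one for every $i\in\mathcal O_J$. On each piece Lemma 4(iii) applies with $w=C+2S_J^*+|\mathcal O_J|$. Hence
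$$P\big(\max_{K\in J}|T_K^*|>u\mid e\big)\le C\bar\Phi(u)e^{C(S_J^*+|\mathcal O_J|)}\,\Pi_J.\tag{A.12}$$

**Step 4: summing over windows.** Choose positive $\epsilon_n\to0$ with $\max_JE\Gamma_J\le\epsilon_n^2$.

For the statistic, call $J$ bad if $u\max_{K\in J}(|R_K|+W_K)>\epsilon_n$. This event depends only on $e$, and by (A.8) it has probability $O(\epsilon_n)$. By (A.9)–(A.11) and Hölder's inequality,
$$P\big(J\text{ is bad and }\max_{K\in J}(|T_K|\vee|Z_K|)>u\big)=o(\bar\Phi(u)).\tag{A.13}$$

For the simulated statistic, call $J$ bad if $\Gamma_J>\epsilon_n$, or if $\Gamma_J\le\epsilon_n<G_J$. Each of these events has probability at most $\epsilon_n$. The first depends only on $e$, and we treat it by (A.9), (A.10), (A.12) and Hölder's inequality with exponents $6,6,3/2$.

On the second event, $|T_K^*|>u$ implies $|Z_K|>u-G_J/u$. Gaussian concentration gives $E^*e^{AG_J}\le C_A$ whenever $\Gamma_J\le1$. So we can apply (A.10) given $(e,\xi)$, followed by the Cauchy–Schwarz inequality. Thus (A.13) also holds for $T^*$.

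Sum (A.13) over the windows and use Lemma 4(ii). With probability tending to one, neither $|T_K|$ nor $|Z_K|$ exceeds $u$ in any bad window. In all other windows,
$$|T_K-Z_K|\le C\epsilon_n\big(u^{-1}+u^{-2}\max_K|Z_K|\big)=o_p(\ell^{-1/2}).$$
So, outside an event of vanishing probability, the events $\{\max_K|T_K|\le u\}$ and $\{\max_K|Z_K|\le u\}$ can differ only if $\max_K|Z_K|$ is within $o_p(\ell^{-1/2})$ of $u$. By (F2), their symmetric difference has vanishing probability. The same holds for $T^*$.

Since $Z$ is independent of the data, $P(\max_K|T_K|\le u)\to\varrho$, and the conditional probability of $\max_K|T_K^*|\le u$ tends to $\varrho$ in probability. This holds for every $\varrho\in(0,1)$. Monotonicity of distribution functions gives (A.5), and hence (A.4).

**Step 5: conclusion.** The second part of (A.4) is (3.1). We have
$$\widehat T_K=\widehat T_K^0+B_K/\|a_K\circ\widehat\varepsilon_K\|,$$
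and the denominators are bounded away from zero with probability tending to one. So $\max_K|B_K|=o(\ell^{-1/2})$ gives $\max_K|\widehat T_K|\sim F$, and hence (3.2).

By (3.1), for each small $\epsilon>0$, the critical value lies between the $1-\alpha-\epsilon$ and $1-\alpha+\epsilon$ quantiles of $F$ with probability tending to one. This gives (3.3). Under the condition on $\widehat K$, we have $|\widehat T_{\widehat K}|\le\max_K|\widehat T_K^0|+o_p(\ell^{-1/2})$, and (3.4) follows in the same way. ∎

#### A.2.2 Proof of Theorem 3.1

Gram–Schmidt orthonormalization preserves the spans, so we may assume $Q_{\overline K}=I$. Put $h_0=\zeta^2/n$. In all cases $p\le\overline K\le\zeta^2$ and $h_0\log n\to0$. Define
$$\widehat Q_K=\frac1n\sum_iP_{Ki}P_{Ki}',\qquad\varphi_K=\frac{P(K,x)}{\|P(K,x)\|},\qquad m_K=\frac1{\sqrt n}\sum_iP_{Ki}\,r_n(K,x_i),$$
and let $\Lambda_K=\log\{e(K\wedge p)\}$. The vector $m_K$ is centered. Uniformly in $K$,
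$$\|\widehat Q_K-I\|\lesssim_P\sqrt{\frac{\zeta_K^2\log(eK)}n},\qquad|\varphi_K'm_K|\lesssim_Pb_K\sqrt{\Lambda_K},\qquad\|m_K\|\lesssim_Pb_K\sqrt{K\Lambda_K}.\tag{A.14}$$
Indeed, by (F5), each inequality with a large constant $A$ fails with probability at most $Ce^{-cA^2\Lambda_K}$ for large $n$. The sum of these probabilities over $K\in\mathcal K_n$ tends to zero as $A\to\infty$, uniformly in $n$.

**Step 1: verifying Assumption 5.1.** With probability tending to one, $\|\widehat Q_{\overline K}-I\|\le1/2$. On this event $h\le2h_0$, and the three quantities $n\|w_K\|^2$, $\|P(K,x)\|^2$ and $V_n(K,x)$ are within constant factors of each other. The range of $s_K$ is therefore $O(\log n)$. Hence $L\le p\wedge C\log n$ and $\ell\lesssim\ell_n$, and each case of Assumption 3.2 implies the corresponding case of Assumption 5.1(iii).

Let $r_K=(r_n(K,x_i))_{i\le n}$. Then
$$(I-H_K)g=r_K-n^{-1/2}P^K\widehat Q_K^{-1}m_K,\qquad B_K=\frac{\varphi_K'\widehat Q_K^{-1}m_K}{(\varphi_K'\widehat Q_K^{-1}\varphi_K)^{1/2}}-\frac{r_n(K,x)}{\|w_K\|}.$$
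Consequently,
$$\delta_n\le\max_K\big(b_K+2\zeta_K\|m_K\|/\sqrt n\big),\qquad|B_K|\lesssim|\varphi_K'm_K|+\|\widehat Q_K-I\|\,\|m_K\|+|\nu_n(K)|.$$
By (A.14) and Assumption 3.1(ii), Assumption 5.1(ii) holds in probability, and $|B_K|\le C|\nu_n(K)|+o_p(\ell_n^{-1/2})$ uniformly in $K$.

Apply Theorem 5.1 given the regressors, along subsequences on which its hypotheses hold almost surely. Its conclusions then hold conditionally, in probability. Taking expectations finishes the proof once we show that $\sup_u|F_n^X(u)-F_n(u)|=o_p(1)$.

**Step 2: removing the dependence on the regressors.** Let $s_K^0=\log\|P(K,x)\|^2$ and cut the $s^0$-axis into intervals of length $h_0$. The first and last indices of the occupied intervals form a nonrandom grid. It has at most $Ch_0^{-1}\log n\le h_0^{-3}$ points for large $n$.

Pad all vectors with zeros to dimension $\overline K$, and put
$$\widetilde\Omega=n^{-1}\sum_iP_{\overline Ki}P_{\overline Ki}'E(\varepsilon_i^2\mid x_i),\qquad\Omega=E\widetilde\Omega,\qquad\Delta_0=\sqrt{h_0\log(1/h_0)}.$$
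By (F5), uniformly on the grid,
$$\|(\widehat Q_{\overline K}-I)\varphi_K\|+\|(\widetilde\Omega-\Omega)\varphi_K\|=O_p(\Delta_0).$$
Hence $\widehat\varphi_K=\widehat Q_K^{-1}\varphi_K$ satisfies $\|\widehat\varphi_K-\varphi_K\|=O_p(\Delta_0)$ there. The correlations of $Z$ are obtained by normalizing $\widehat\varphi_K'\widetilde\Omega\widehat\varphi_{K'}$, and those in $\Sigma_n$ by normalizing $\varphi_K'\Omega\varphi_{K'}$. They differ by $O_p(\Delta_0)$ on the grid. By (F4), the laws of the two maxima over the grid are at Kolmogorov distance $o_p(1)$.

On the grid we also have $s_K+\log n-s_K^0=\log(\varphi_K'\widehat\varphi_K)=O_p(\Delta_0)$. Since $s_K$ is monotone, it varies by $O_p(\Delta_0)$ within each interval. Moreover $\|\varphi_K-\varphi_{K'}\|^2\le|s_K^0-s_{K'}^0|$. By (A.1), each of the two Gaussian maxima is therefore within $O_p(\sqrt{\Delta_0\log(1/h_0)})$ of its value on the grid. This is negligible by (F2), since both maxima have expectation $O(\sqrt{\log(1/h_0)})$. ∎

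#### A.2.3 Proof of Theorem 4.1

**The nested design.** Let $N=\lfloor n^\gamma\rfloor$ and $\theta=\theta_n\in(0,1]$. For $1\le j,l\le N$, put
$$U_{jl}=\frac1{N\sin\{\pi(j-l+1/2)/N\}}=\frac1{\mathrm iN}\sum_{k=0}^{N-1}e^{2\pi\mathrm i(k+1/2)(j-l+1/2)/N}.$$
The second expression shows that $U$ is unitarily equivalent to a diagonal matrix with entries of modulus one. So $U$ is orthogonal.

Let $\Psi_l(k)=\sum_{j\le k}U_{jl}$ for $0\le k\le N$. For $l/N$ in a compact subset of $(0,1)$, we have $U_{jl}=1/\{\pi(j-l+1/2)\}+O(1/N)$. For such $l$, uniformly in $k$,
$$\Psi_l(k)=-\frac1\pi\log\frac N{1+|k-l|}+O(1).\tag{A.15}$$

Cut $(0,1]$ into $N$ equal cells. Let $l(x)$ be the number of the cell containing $x$, and let $\varsigma(x)=\pm1$ on the two halves of each cell. Define
$$p_1=1,\qquad p_{1+j}(x)=\sqrt N\,\varsigma(x)U_{j,l(x)}\ \ (x>0),\qquad p_{1+j}(0)=\theta/\sqrt N.$$
This basis is orthonormal, with $\zeta^2=N+1$. Take $\mathcal K_n=\{1,\dots,N+1\}$ and write $K=k+1$. Replacing $\widehat Q_K$ by $I$ turns $\sqrt n\,w_K$ into the vector $a_k^0$ with entries
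$$a_{ki}^0=n^{-1/2}\{1+\theta\varsigma(x_i)\Psi_{l(x_i)}(k)\}.$$

A second moment bound gives $\|\widehat Q_{\overline K}-I\|=O_p(N/\sqrt n)$. So $\max_k\|\sqrt n\,w_{k+1}-a_k^0\|=O_p(N/\sqrt n)$ and $h=O_p(N/n)$. Taking expectations given the regressors, we get
$$\sum_k\Big\{\|\sqrt n\,w_{k+1}\circ\widehat\varepsilon_{k+1}-a_k^0\circ\varepsilon\|^2+\langle\sqrt n\,w_{k+1}-a_k^0,\varepsilon\rangle^2\Big\}=O_p(N^3/n).$$
Up to uniform $o_p(1)$ errors, the numerators of $\widehat T_K$ and $\widehat Z_K$ are thus $\langle a_k^0,\varepsilon\rangle$ and $\langle a_k^0\circ\varepsilon,\xi\rangle$, and their denominator is $\|a_k^0\circ\varepsilon\|$.

In this proof let $z_i=\varepsilon_i1\{|\varepsilon_i|\le n^{1/4}\}$. The variance of $\|a_k^0\circ z\|^2$ is $O(N/\sqrt n)$. Since $\gamma<1/4$, Chebyshev's inequality and a union bound give
$$\max_k\big|\|a_k^0\circ z\|^2-1-\theta^2k/N\big|=o_p(1).\tag{A.16}$$
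For $b\in\mathbb R^N$, the variable $n^{-1/2}\sum_{i,j}b_jp_{1+j}(x_i)z_i\xi_i$ has fourth moment at most $3(1+N/\sqrt n)\|b\|^4$. The same bound holds without $\xi_i$. Apply Lemma 1(ii) with $q=4$ to the chain $N^{-1/2}(1,\dots,1,0,\dots,0)'$. This gives
$$\max_k\big\{|\langle a_k^0-a_0^0,z\rangle|+|\langle(a_k^0-a_0^0)\circ z,\xi\rangle|\big\}=O_p(\theta).\tag{A.17}$$

**Proof of (i).** Let $\lambda(t)=t^2\log^2t\,P(|\varepsilon_i|>t)$. There is a sequence $t\to\infty$ along which $\lambda(t)\ge c_1>0$ and $\sup_{1\le s\le t}\lambda(s)\le C\lambda(t)$. This is clear if $\lambda$ is bounded. Otherwise, take near-maximizers of $\lambda$ on growing intervals.

Along this sequence, set
$$n=\lceil1/P(|\varepsilon_i|>t)\rceil,\qquad\theta=\sqrt{c_1/\lambda(t)}.$$
Then $t^2\le n\lesssim t^2\log^2t$, and so
$$\theta t\log N/\sqrt n\to2\gamma\sqrt{c_1}.\tag{A.18}$$
Call observation $i$ large if $|\varepsilon_i|>t$. The number of large observations converges in law to a Poisson variable with mean one.

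*No large observations.* Let $d_i=\varepsilon_i1\{n^{1/4}<|\varepsilon_i|\le t\}$. The choice of $t$ and $\theta$ gives $P(\theta|d_i|>s)\le C/(s^2\log^2n)$ for all $s>0$, and the same bound follows for $\theta d_i\xi_i$. By Lemma 1(i), $\mathcal E_{\theta d\circ\xi}(1)\le C$. With probability tending to one, the vectors $(a_k^0-a_0^0)/\theta$ form a chain of size $2$. Lemma 2, applied given the regressors, and (A.17) yield
$$\max_k|\langle a_k^0\circ(z+d),\xi\rangle|=O_p(1).$$
With probability tending to $e^{-1}$ there is no large observation, and then $\varepsilon=z+d$. By (A.16), there is a constant $u$ such that $P(\widehat F_n(u)\ge1/2)\ge1/4$ for all large $n$ in the sequence.

*Many large observations.* Fix $m$ and condition on there being exactly $m$ large observations, $i_1,\dots,i_m$. This event has probability bounded away from zero. The indices $k_j=l(x_{i_j})$ are independent and uniform. Finite variance gives $\max_i|\varepsilon_i|=o_p(\sqrt n)$. By (A.15) and (A.18),
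$$|a^0_{k_j,i_j}\varepsilon_{i_j}|\ge2\gamma\sqrt{c_1}/\pi-o_p(1),\qquad a^0_{k_j,i_{j'}}\varepsilon_{i_{j'}}=o_p(1)\quad(j'\ne j).$$
Also $\|a_{k_j}^0\circ z\|^2\le2+o_p(1)$ by (A.16), and $\|a_{k_j}^0\circ d\|^2$ has conditional mean $o(1)$.

Therefore $\widehat Z_{k_j+1}=\kappa_j\xi_{i_j}+Y_j+o_p(1)$, where $Y_j$ does not involve $\xi_{i_1},\dots,\xi_{i_m}$. The coefficients $\kappa_j$ depend only on the data. With probability tending to one they satisfy $|\kappa_j|\ge c_2$, for a constant $c_2>0$ that does not depend on $m$. Conditioning on the other multipliers gives
$$\widehat F_n(u)\le P(c_2|\xi_1|\le u+1)^m+o_p(1).$$
For large $m$, it follows that $\widehat F_n(u)\le1/4$ with probability bounded away from zero. So $\widehat F_n(u)$ cannot concentrate around any nonrandom sequence.

**Proof of (ii).** Let $\beta,\mu>0$ be small constants, chosen below. Along a sequence $n=n_m$, put
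$$\theta=2^{-m/2},\qquad t_m=\frac{\pi\beta\sqrt n}{\theta\log N},\qquad P(\varepsilon_i=t_m)=P(\varepsilon_i=-t_m)=\frac\mu{2n_m}.$$
These atoms contribute $\mu\pi^2\beta^22^m\{1+\psi(t_m)\}/\log^2N$ to $E[\varepsilon_i^2\{1+\psi(|\varepsilon_i|)\}]$. Let $n_m$ grow so fast that this is at most $2^{-m-1}$, that $t_{m-1}\le n_m^{1/4}<t_m$, and that $n_m\sum_{j>m}n_j^{-1}\to0$. Put the remaining mass on two symmetric points so that the variance is one.

At $n=n_m$, no error exceeds $t_m$ in absolute value with probability tending to one. The number of errors with $|\varepsilon_i|=t_m$, which we call large, is asymptotically Poisson with mean $\mu$. On the event of at most one large error, (A.16) and (A.17) give, uniformly in $K$,
$$\widehat T_K=\frac{G+c_K}{\sqrt{1+c_K^2}}+o_p(1),\qquad\widehat Z_K=\frac{G^*+c_K\xi_0}{\sqrt{1+c_K^2}}+o_p(1).\tag{A.19}$$
Here $G=n^{-1/2}\sum_iz_i$ is asymptotically standard normal given the large observations, and $G^*,\xi_0$ are independent standard normal variables given the data.

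If there is no large error, then $c_K=0$ and the non-coverage probability tends to $\alpha$.

If there is exactly one, at observation $i$, then $c_K=a_{ki}^0\varepsilon_i$. By (A.15), up to a common sign and $o_p(1)$ errors, the $c_K$ lie in $[0,\beta]$ and attain both endpoints. By symmetry we may take the sign to be positive. Let $u$ be the $1-\alpha$ quantile of $|G^*|\vee|G^*+\beta\xi_0|$. By (A.19), $\widehat c_{1-\alpha}\le u+o_p(1)$. Conditioning on $\xi_0$ and using $E|\xi_0|=\sqrt{2/\pi}$ gives
$$\alpha\le2\bar\Phi(u)+\sqrt{2/\pi}\,\beta\phi(u)+O(\beta^2).$$
On the other hand, the two endpoints show that the limiting non-coverage probability is at least
$$\bar\Phi(u)+\bar\Phi\big(u\sqrt{1+\beta^2}-\beta\big)=2\bar\Phi(u)+\beta\phi(u)+O(\beta^2).$$
As $\beta\to0$, $u$ tends to the two-sided normal critical value. Since $\sqrt{2/\pi}<1$, we can fix $\beta$ so that this probability is at least $\alpha+\epsilon$, where $\epsilon>0$ does not depend on $\mu$.

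Along $n_m$, the overall non-coverage probability is thus asymptotically at least
$$e^{-\mu}\alpha+\mu e^{-\mu}(\alpha+\epsilon)=\alpha+\mu\epsilon+O(\mu^2).$$
This exceeds $\alpha$ for small $\mu$.

**Proof of (iii).** Keep $\beta$ as above, and put
$$\theta=1/\log n,\qquad N=\lceil\beta^2n^{1-2/q}\log^4n/3\rceil.$$
Let $A_0=(0,1/3]$, and cut $(1/3,2/3]$ into equal cells $A_1,\dots,A_N$. For $1\le j\le N$, model $K=j+2$ consists of the normalized indicators of $A_0$, of $A_j$, and of $j$ equal cells partitioning $(2/3,1]$. Set $P(K,0)=(1,\theta,0,\dots,0)'$. Then $Q_K=I$ and $\zeta^2=3N$. Writing $\bar\varepsilon_j$ for the mean error in $A_j$,
$$\sqrt n\,\widehat g_n(K,0)=\sqrt{n/3}\;\bar\varepsilon_0+\theta\sqrt{n/(3N)}\;\bar\varepsilon_j.$$

Define the error law as in (ii), now with $t_m=n_m^{1/q}/\log n_m$. Let $n_m$ grow so fast that $\sum_m\log^{-q}n_m\le1/2$, that $t_{m-1}\le\log^{1/4}n_m$, and that $n_m\sum_{j>m}n_j^{-1}\to0$. Then $E|\varepsilon_i|^q<\infty$.

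At $n=n_m$, the numbers of observations in $A_1,\dots,A_N$ are uniformly $\{1+o_p(1)\}n/(3N)$, by (F5). Hoeffding's inequality and the Gaussian maximal inequality apply to the errors of size at most $t_{m-1}$ in these cells. Uniformly in $j$, their contribution to both numerators and to the denominator is $O_p(\theta t_{m-1}\sqrt{\log n})=o_p(1)$.

A single large error outside $(1/3,2/3]$ is negligible, because $t_m/\sqrt n\to0$. A single large error in $A_j$ affects only model $j+2$. Its contribution has absolute value $\theta t_m\sqrt{3N/n}\{1+o_p(1)\}=\beta+o_p(1)$. Its effect on the other residuals in that cell has weighted norm $O_p(\sqrt{N/n})$.

Thus (A.19) holds again. The $c_K$ take the values $0$ and $\pm\beta$ if the large error falls in the middle third, and vanish otherwise. The calculation in (ii), with $\epsilon/3$ in place of $\epsilon$, gives (4.1). ∎
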